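# A Short Proof of the Main Theorem on Lipschitz Regularized Generative Adversarial Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Zhou, Liang, Yu and Zhang on Lipschitz regularized GANs (generative adversarial nets). The theorem says that an optimal discriminative function exists, that it attains its Lipschitz bound between samples, and that equilibrium occurs only when the generated and target distributions agree. The main step is to compare the optimal function with its truncation by cones of the same slope. The proof consists of three short lemmas and a limit argument, and uses neither duality nor smoothness of the optimal function. Read literally, the original statement fails in some boundary cases. We make the necessary qualifications explicit and give a counterexample for each.

**Keywords:** Lipschitz regularization, generative adversarial nets, optimal discriminative function, bounding relationship, Nash equilibrium

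## 1. Introduction

In generative adversarial nets (GANs, Goodfellow et al., 2014), the generator moves its samples along the gradient of a discriminative function. For Wasserstein GANs (Arjovsky et al., 2017), optimal transport explains why this gradient points to real samples (Gulrajani et al., 2017). Zhou, Liang, Yu and Zhang (n.d.), whose paper we call ZLYZ, extend this picture to general convex losses with a penalty on the Lipschitz constant.

Their main result is Theorem 3, with earlier versions in Zhou et al. (2018, 2019). It says that a sample whose score is not pointwise optimal is held in place by a tight Lipschitz inequality, and it deduces that the game has only one equilibrium. Its proof draws on ten lemmas and an auxiliary theorem. The central step subtracts a small bump from the optimal function, and three cases and a smoothness assumption are used to control the resulting Lipschitz constant.

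In this paper, we replace the bump by a truncation. The minimum of two $k$-Lipschitz functions is $k$-Lipschitz, so cutting the optimal function with slightly lowered cones cannot increase the penalty. By optimality it cannot decrease the loss either, and this comparison produces the tight inequality.

Section 2 fixes the setting, and Section 3 states the results. Section 4 shows why the qualifications are needed. Section 5 discusses related work and Section 6 concludes. The complete proofs are in Appendix A.

## 2. Preliminaries

### 2.1 Lipschitz Functions

Let $\kappa(f)$ be the Lipschitz constant of $f\colon\mathbb R^n\to\mathbb R$ for the Euclidean norm. We say that $y$ *bounds* $x$ if

$$y\ne x\quad\text{and}\quad |f(y)-f(x)|=\kappa(f)\,\|y-x\|.$$

ZLYZ call this a *bounding relationship*. We use two elementary facts.

- **(F1)** A finite-valued infimum of $k$-Lipschitz functions is $k$-Lipschitz.
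- **(F2)** If $f$ is $k$-Lipschitz and $f(y)-f(x)=k\|y-x\|$, then $f(z)-f(x)=k\|z-x\|$ for every $z$ on the segment $[x,y]$. Indeed, the Lipschitz inequalities on $[x,z]$ and $[z,y]$ add up to an equality.

### 2.2 Lipschitz Regularized GANs

Let $P_g$ and $P_t$ be the generated and target distributions on $\mathbb R^n$. As in ZLYZ, they have finite first moments. Let $S_g$ and $S_t$ be their closed supports, and put $S=S_g\cup S_t$. The terms *mass*, *atom* and *almost every* refer to $P_g+P_t$.

Fix $\rho>0$ and $\alpha>1$. The discriminator minimizes

$$J(f)=J_D(f)+\frac\rho2\,\kappa(f)^\alpha,\qquad J_D(f)=\mathbb E_{P_g}[\phi(f)]+\mathbb E_{P_t}[\varphi(f)],\tag{1}$$

over all Lipschitz functions $f$. The losses $\phi,\varphi\colon\mathbb R\to\mathbb R$ are differentiable and satisfy Assumption (12) of ZLYZ:

$$\phi\text{ and }\varphi\text{ are convex},\qquad \phi'(a)=-\varphi'(a)=c\neq0\ \text{ for some }a.\tag{2}$$

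By convexity, their derivatives are continuous. The set $I$ of minimizers of $\phi+\varphi$ is a closed interval containing $a$.

Let $p$ and $q$ be finite, nonnegative Borel densities of $P_g$ and $P_t$ with respect to a $\sigma$-finite measure $\mu$. We take them to vanish off $S_g$ and $S_t$, respectively. The choice $\mu=P_g+P_t$ is always available. Put

$$\ell(z,s)=p(z)\phi(s)+q(z)\varphi(s),$$

so that $J_D(f)=\int\ell(z,f(z))\,d\mu(z)$, and write $\ell'$ for the derivative in $s$. Given a minimizer $f^*$ of $J$, put

$$k=\kappa(f^*),\qquad w(z)=\ell'(z,f^*(z)).$$

Thus $w(x)$ is the quantity $\nabla_{f^*(x)}\mathring J_D(f^*,x)$ of ZLYZ. It vanishes off $S$.

### 2.3 Nash Equilibrium

Let $f^*$ be optimal for $P_g$. We treat two notions of equilibrium for the pair $(P_g,f^*)$.

- **(N1)** *Stationarity:* $\nabla f^*(x)$ exists and is zero wherever $w(x)\neq0$. This is the notion used in the proof of ZLYZ.
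- **(N2)** *Best response:* the generator's loss $\mathbb E_{P_g}[\psi(f^*)]$ is finite, and no distribution with finite first moment has a smaller loss. Here either $\psi=-\phi$, or $c>0$ and $\psi$ is strictly decreasing.

## 3. Theoretical Analysis

### 3.1 Existence of the Optimal Discriminative Function

**Theorem 1** *If $S$ is bounded, or if $I$ is not a half-line, then $J$ has a minimizer.*

ZLYZ prove existence for the penalized objective with $S$ bounded (their Lemmas 18 and 19). Theorem 1 also covers unbounded supports whenever one loss is strictly convex or $\phi(s)=\varphi(-s)$. This includes every Lipschitz regularized objective that they test.

### 3.2 Bounding Relationships and the Unique Nash Equilibrium

**Theorem 2** *Let $f^*$ be any minimizer of $J$, smooth or not.*

*(a) Let $x\in S$ and $w(x)\ne0$. Suppose that $p|_S$ and $q|_S$ are continuous at $x$, or that $x$ is an atom. Then some $y$ bounds $x$.*

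*(b) Suppose that $\phi'$ and $\varphi'$ never vanish. Then every $x\in S\setminus(S_g\cap S_t)$ is bounded by some $y$.*

*(c) If $P_g\neq P_t$, then $k>0$, and there are $x,y\in S$ with $w(x)>0>w(y)$ and $f^*(y)-f^*(x)=k\|y-x\|$.*

*(d) Under either (N1) or (N2), an equilibrium exists, and*

$$(P_g,f^*)\text{ is an equilibrium}\iff P_g=P_t\iff k=0.$$

*In (a) and (b), one can take $y\in S$ if $S$ is bounded. For unbounded $S$, one can do so for almost every such $x$, including all atoms and all interior points of $S$.*

At equilibrium $f^*$ is a constant in $I$. This constant is unique when one loss is strictly convex.

Theorems 1 and 2 together give Theorem 3 of ZLYZ, with the same lettering. Their statement asserts $y\in S$ without qualification, and it omits three hypotheses that their proof uses:

- bounded supports, in their Lemmas 18 and 19;
- continuity of $w$, in step (iii) of their proof of (a);
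- $\phi'>0>\varphi'$, in their proof of (b). This is explicit in their Section 6.3 and in Zhou et al. (2019).

Under those hypotheses we obtain all of their conclusions, including $y\in S$ at every point. We do so without assuming that $f^*$ is smooth, and without their condition $S_g=S_t$ in (c).

Suppose that the distributions are discrete with mass functions $p,q$, or have continuous Lebesgue densities $p,q$. Then every point with $p(x)+q(x)>0$ is an atom or an interior point of $S$. In these settings (a) therefore holds exactly as ZLYZ state it, even for unbounded supports.

### 3.3 The Source of Bounding Relationships

All the bounding relationships in Theorem 2 come from one lemma, which is a setwise form of Theorem 4 of ZLYZ.

**Lemma 3** *Let $A$ be a Borel set of positive mass on which $w>0$. Then there are $x\in A$ and $y\in S$ with*

$$w(y)<0\quad\text{and}\quad f^*(y)-f^*(x)=k\|y-x\|.$$

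*The same holds with $(f^*,w)$ replaced by $(-f^*,-w)$.*

To see the idea, take $A=\{x\}$. The cone $f^*(x)+k\|z-x\|$ lies above $f^*$. It touches $f^*$ exactly at $x$ and at the points that bound $x$ from above. Push the cone down by $\epsilon$ and truncate $f^*$ with it. To first order, the loss decreases by $\epsilon$ times the integral of $w$ over the contact set. This integral cannot be positive, so the contact set contains a point where $w<0$.

### 3.4 Summing Up

Table 1 compares the two proofs. Beyond basic facts about Borel measures and convex functions, ours uses only the Arzelà–Ascoli theorem, Fatou's lemma and dominated convergence.

| Claim | ZLYZ | This paper |
|---|---|---|
| Existence | Six lemmas, treating the constrained problem before the penalized one | One identity and one minimizing sequence |
| (a), (b) | Three cases on local slopes, Lipschitz estimates for a bump, and smoothness | One truncation and a limit |
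| (c), (d) | Differentiation of the optimal value in $\kappa$, and a separate theorem on gradients | The same truncation and two directional derivatives |

Table 1: The ingredients of the two proofs.

## 4. The Necessity of the Qualifications

None of the qualifications in Section 3 can simply be deleted, and smoothness of $f^*$ does not help. In all four examples, $\rho=1$, $\alpha=2$ and Eq. (2) holds. We abbreviate $\kappa(f)$ to $\kappa$.

### 4.1 Existence

Let $\phi(s)=s+\max(s,0)^3$ and $\varphi(s)=-s$, so that $I=(-\infty,0]$. Let $P_g$ and $P_t$ be the laws of $X$ and $X+1$, where $X$ is standard normal. Then

$$J(f)=\mathbb E[f(X)-f(X+1)]+\mathbb E[\max(f(X),0)^3]+\tfrac12\kappa^2\ \ge\ -\kappa+\tfrac12\kappa^2\ \ge\ -\tfrac12 .$$

The functions $f(x)=x-b$ approach this bound as $b\to\infty$. Attaining it would require both $f(x+1)=f(x)+1$ and $f(x)\le0$ for all $x$, which is impossible.

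### 4.2 Continuity in (a)

Let $\phi(s)=\varphi(-s)=s$. Let $P_g$ be uniform on $[0,1]\cup[10,11]$ and $P_t$ uniform on $[2,3]\cup[10,11]$. Again $J(f)\ge-\kappa+\frac12\kappa^2\ge-\frac12$. Equality holds for any smooth $1$-Lipschitz function with slope $1$ on $[0,3]$ and slope $0$ on $[4,\infty)$.

By (F2), nothing bounds $x=10.5$. Yet changing the Lebesgue density $p$ at this single point makes $w(x)\neq0$.

### 4.3 Nonvanishing Derivatives in (b)

Let $\phi(s)=\varphi(-s)=\frac12(s+1)^2$. Let $P_g$ be uniform on $\{-1,-10\}$ and $P_t$ uniform on $\{1,10\}$. Since $f(1)-f(-1)\le2\kappa$,

$$J(f)\ \ge\ \tfrac12\max(1-\kappa,0)^2+\tfrac12\kappa^2\ \ge\ \tfrac14 .$$

Equality holds for any smooth odd $\frac12$-Lipschitz function that equals $x/2$ on $[-1,1]$ and $1$ on $[3,\infty)$. By (F2), nothing bounds the point $-10\in S_g\setminus S_t$.

### 4.4 Unbounded Supports

Let $\phi(s)=\varphi(-s)=s$. Let $(U,V)\sim P_g$ have a continuous density on $\mathbb R^2$ that is positive exactly on the open unit disc centered at $(0,1)$. Let $P_t$ be the law of $(U+3+V^{-1/2},V)$, and put $D=3+\mathbb E[V^{-1/2}]<\infty$. Then

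$$J(f)\ \ge\ -D\kappa+\tfrac12\kappa^2\ \ge\ -\tfrac12D^2,$$

with equality for $f^*(u,v)=Du$.

The origin lies in $S_g\setminus S_t$. Only points of the line $v=0$ can bound it, and this line meets $S$ only at the origin. So $y\in S$ is impossible in (b). With $\mu=P_g+P_t$, the densities are the indicators of the disjoint closed sets $S_g$ and $S_t$. They are continuous on $S$ and give $w(0,0)=1$, so the example also applies to (a).

## 5. Related Work

The theorem and the notion of a bounding relationship are due to Zhou et al. (2018, 2019) and ZLYZ. We know of no other proof of the whole statement. Our existence proof is the usual direct method. It condenses their argument, which also uses tangent lines, subsequences and Fatou's lemma.

Duality offers another route to tight Lipschitz inequalities. Gulrajani et al. (2017) obtain them for linear losses from Kantorovich duality. Farnia and Tse (2018) and Birrell et al. (2022) express Lipschitz constrained objectives as infimal convolutions with the Wasserstein distance. The closest result is that of Terjék (2021). For a penalized Lipschitz constant, a compact space and one linear loss, he obtains an optimal function that is a multiple of a Kantorovich potential. This route needs a strong duality theorem and an optimal coupling, and Lemma 3 needs neither.

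Objectives with two nonlinear terms also occur in unbalanced transport (Schmitzer and Wirth, 2017; Liero et al., 2018). The differentiation at a constant in Lemma 5(i) is a standard way to show that such an objective separates distributions; see Remark 2.7 of Schmitzer and Wirth (2017).

The ingredients of Lemma 3 are classical. The envelope of cones is the extension formula of McShane (1934). Extracting information on mass by perturbing a dual potential is an idea used by Gangbo (1994). Eq. (5) below is a one-sided analogue, for convex losses, of mass balance on transport sets (Evans and Gangbo, 1999; Caffarelli et al., 2002). Our contribution is to derive it directly by truncation and to base the whole theorem on it.

## 6. Conclusion

We have derived the bounding relationships of Lipschitz regularized GANs from a single comparison between the optimal function and its truncation by cones. Existence and the characterization of equilibrium need little more than the tangent lines of the two losses. The argument removes the smoothness assumption and identifies where the original statement needs qualification.

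## Appendix A. Proofs

### A.1 Proof of Theorem 1

We first subtract from each loss its tangent at $a$:

$$r_g(s)=\phi(s)-\phi(a)-c(s-a),\qquad r_t(s)=\varphi(s)-\varphi(a)+c(s-a).$$

Both functions are convex, nonnegative and $o(|s-a|)$ as $s\to a$. Their common zero set is $I$. Put

$$\Delta(f)=\mathbb E_{P_g}[f]-\mathbb E_{P_t}[f],\qquad R(f)=\mathbb E_{P_g}[r_g(f)]+\mathbb E_{P_t}[r_t(f)]\in[0,\infty],$$

and $M=\mathbb E_{P_g}\|x\|+\mathbb E_{P_t}\|x\|$. We also write $a$ for the constant function.

**Lemma 4** *Every Lipschitz $f$ satisfies $|\Delta(f)|\le M\kappa(f)$ and*

$$J(f)=J(a)+c\,\Delta(f)+R(f)+\frac\rho2\,\kappa(f)^\alpha.\tag{3}$$

**Proof** We have $\Delta(f)=\Delta(f-f(0))$ and $|f(x)-f(0)|\le\kappa(f)\|x\|$, which gives the bound. Integrating the definitions of $r_g$ and $r_t$ gives Eq. (3). ■

The same tangent bounds show that $\ell(z,f(z))$ has an integrable negative part for every Lipschitz $f$. It is integrable for $f=f^*$, because $J(f^*)\le J(a)<\infty$.

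**Proof [Theorem 1]** Take a minimizing sequence with $J(f_j)\le J(a)$. By Lemma 4,

$$R(f_j)+\tfrac\rho2\kappa(f_j)^\alpha\le|c|\,M\,\kappa(f_j).$$

Since $\alpha>1$, both $\kappa(f_j)$ and $R(f_j)$ are bounded. By Arzelà–Ascoli, we may pass to a subsequence along which $f_j-f_j(0)\to u$ pointwise and $f_j(0)\to b\in[-\infty,\infty]$. Then $\kappa(u)\le\liminf\kappa(f_j)$, and $\Delta(f_j)\to\Delta(u)$ by dominated convergence.

Adding a constant changes neither $\kappa$ nor $\Delta$. By Eq. (3), the function $u+b'$ is therefore a minimizer as soon as $b'\in\mathbb R$ satisfies $R(u+b')\le\liminf R(f_j)$.

If $b$ is finite, then $b'=b$ works by Fatou's lemma.

If $b=+\infty$, Fatou's lemma shows that $r_g$ and $r_t$, which are nondecreasing on $[a,\infty)$, are bounded there. By convexity they vanish there, so $[a,\infty)\subset I$. By hypothesis, either $I=\mathbb R$ or $S$ is bounded. In both cases some $b'$ satisfies $u(S)+b'\subset I$, and then $R(u+b')=0$. The case $b=-\infty$ is symmetric. ■

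### A.2 Proof of Lemma 3

From now on we write $f$ for $f^*$. Replacing $f,\phi(s),\varphi(s)$ by $-f,\phi(-s),\varphi(-s)$ preserves Eq. (2) and optimality, and changes the sign of $w$. So it suffices to prove the first assertion.

**Proof [Lemma 3]** By inner regularity, choose a compact set $K\subset A$ of positive mass. For $0<\epsilon\le1$, define

$$C(z)=\min_{x\in K}\{f(x)+k\|z-x\|\},\qquad T=\{C=f\},\qquad h_\epsilon=\min(f,\,C-\epsilon).$$

Since $f$ is $k$-Lipschitz, $C\ge f$ and $K\subset T$. Hence

$$\theta_\epsilon:=\frac{f-h_\epsilon}{\epsilon}=\max\Big(0,\ 1-\frac{C-f}{\epsilon}\Big)$$

takes values in $[0,1]$ and tends pointwise to $\mathbf 1_T$ as $\epsilon\to0$.

By (F1), $\kappa(h_\epsilon)\le k$, so optimality gives $J_D(f)\le J_D(h_\epsilon)$. By convexity of $\ell(z,\cdot)$,

$$\int\ell'(z,h_\epsilon(z))\,\theta_\epsilon(z)\,d\mu\ \le\ \frac{J_D(f)-J_D(h_\epsilon)}{\epsilon}\ \le\ 0.\tag{4}$$

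Put $\beta=\min_Kf-1$. Wherever $\theta_\epsilon>0$, we have $h_\epsilon=C-\epsilon\ge\beta$. As $\ell'(z,\cdot)$ is nondecreasing, the integrand in Eq. (4) is at least $-|\ell'(z,\beta)|$, which is integrable. So the integral is well defined, and Fatou's lemma gives

$$\int_Tw\,d\mu\le0.\tag{5}$$

But $K\subset T$ and $\int_Kw\,d\mu>0$. Hence $w(y)<0$ for some $y\in T$, and in particular $y\in S$. Take $x\in K$ attaining the minimum in $C(y)$. Then $f(y)=f(x)+k\|y-x\|$. ■

### A.3 Proof of Theorem 2

**Lemma 5** *(i) $k=0$ if and only if $P_g=P_t$. (ii) If $w=0$ almost everywhere, then $k=0$.*

**Proof** (i) If $P_g=P_t$, then $\Delta=0$, and Eq. (3) together with $J(f)\le J(a)$ forces $k=0$.

Conversely, if $k=0$, then $\Delta(f)=0$. So $J(a)\le J(f)$ by Eq. (3), and $a$ is also a minimizer. For bounded Lipschitz $u$, Eq. (3) and $\alpha>1$ give

$$J(a+\epsilon u)=J(a)+\epsilon c\,\Delta(u)+o(\epsilon)$$

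for $\epsilon$ of either sign. Thus $\Delta(u)=0$ for all such $u$, which means that $P_g=P_t$.

(ii) Since $w$ vanishes wherever $p+q=0$, the hypothesis gives $w=0$ $\mu$-almost everywhere. Put $f_\epsilon=(1-\epsilon)f+\epsilon a$ for $0<\epsilon\le1$. Wherever $w(z)=0$, convexity gives

$$0\le\frac{\ell(z,f_\epsilon(z))-\ell(z,f(z))}{\epsilon}\le\ell(z,a)-\ell(z,f(z)),$$

and the quotient tends to $0$ as $\epsilon\to0$. By dominated convergence and $\kappa(f_\epsilon)=(1-\epsilon)k$,

$$0\le\lim_{\epsilon\downarrow0}\frac{J(f_\epsilon)-J(f)}{\epsilon}=-\frac\rho2\,\alpha k^\alpha .$$

Hence $k=0$. ■

**Proof [Theorem 2]**

**(a) and (b).** If $x$ is an atom, then $w(x)\ne0$ in both parts, and Lemma 3 with $A=\{x\}$ gives a point $y\in S$ that bounds $x$.

Otherwise, up to the sign symmetry of Appendix A.2, there is a closed ball $B$ of radius $\delta>0$ about $x$ such that

$$w\ge0\text{ on }B,\quad\text{and every neighborhood of }x\text{ meets }\{w>0\}\text{ in positive mass.}\tag{6}$$

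In (a), this holds because $w|_S$ is continuous and nonzero at $x\in S$, and $w=0$ off $S$. In (b), say with $x\in S_g\setminus S_t$, choose $B$ disjoint from $S_t$. Then $w=p\,\phi'(f)$ on $B$, where $\phi'$ has constant sign and $p>0$ holds $P_g$-almost surely. The case $x\in S_t\setminus S_g$ is the same.

By Eq. (6) and Lemma 3, there are points $x_j\in B$ with $x_j\to x$, and points $y_j\in S\setminus B$, such that

$$f(y_j)-f(x_j)=k\|y_j-x_j\|.$$

If $S$ is bounded, any limit point of $(y_j)$ lies in $S$, is at distance at least $\delta$ from $x$, and bounds $x$. In general, (F2) lets us replace $y_j$ by a point where the segment $[x_j,y_j]$ meets $\partial B$. A limit point then lies on $\partial B$ and bounds $x$. If $x$ is interior to $S$, we choose $B\subset S$, so that this point lies in $S$.

It remains to prove the almost everywhere claim. The set $G$ of points bounded by some point of $S$ is the projection of a $\sigma$-compact set of pairs, so it is Borel. By Lemma 3, neither $\{w>0\}\setminus G$ nor $\{w<0\}\setminus G$ has positive mass. This settles (a). It also settles (b), where $w(x)\neq0$ for almost every $x$ in question.

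**(c).** By Lemma 5, $k>0$, and one of the sets $\{w>0\}$ and $\{w<0\}$ has positive mass. Apply Lemma 3 to that set, exchanging the names $x$ and $y$ in the second case.

**(d).** The second equivalence is Lemma 5(i). If $P_g=P_t$, the constant $a$ is a minimizer by Eq. (3), and every minimizer is constant. So (N1) and (N2) both hold, and an equilibrium exists.

Conversely, let $P_g\ne P_t$, so that $k>0$. For the pair in (c), we have $w(x)\neq0$, and by (F2) the function $f$ has slope $k$ at $x$ in the direction of $y$. Thus (N1) fails.

Suppose that (N2) holds. If $\psi=-\phi$, comparing $P_g$ with $P_t$ gives $\mathbb E_{P_g}[\phi(f)]\ge\mathbb E_{P_t}[\phi(f)]$. Hence

$$J_D(f)\ge\mathbb E_{P_t}[(\phi+\varphi)(f)]\ge J(a).$$

If instead $c>0$ and $\psi$ is strictly decreasing, comparing $P_g$ with point masses gives $f=\sup f$, $P_g$-almost surely. Then $\Delta(f)\ge0$, and Eq. (3) again gives $J_D(f)\ge J(a)$. In both cases $k>0$ implies $J(f)>J(a)$, which contradicts optimality. ■

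## References

M. Arjovsky, S. Chintala, and L. Bottou. Wasserstein generative adversarial networks. In *ICML*, 2017.

J. Birrell, P. Dupuis, M. A. Katsoulakis, Y. Pantazis, and L. Rey-Bellet. $(f,\Gamma)$-divergences: Interpolating between $f$-divergences and integral probability metrics. *Journal of Machine Learning Research*, 23, 2022.

L. A. Caffarelli, M. Feldman, and R. J. McCann. Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. *Journal of the American Mathematical Society*, 15, 2002.

L. C. Evans and W. Gangbo. Differential equations methods for the Monge–Kantorovich mass transfer problem. *Memoirs of the American Mathematical Society*, 137(653), 1999.

F. Farnia and D. Tse. A convex duality framework for GANs. In *NeurIPS*, 2018.

W. Gangbo. An elementary proof of the polar factorization of vector-valued functions. *Archive for Rational Mechanics and Analysis*, 128, 1994.

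I. Goodfellow, J. Pouget-Abadie, M. Mirza, B. Xu, D. Warde-Farley, S. Ozair, A. Courville, and Y. Bengio. Generative adversarial nets. In *NeurIPS*, 2014.

I. Gulrajani, F. Ahmed, M. Arjovsky, V. Dumoulin, and A. Courville. Improved training of Wasserstein GANs. In *NeurIPS*, 2017.

M. Liero, A. Mielke, and G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Inventiones Mathematicae*, 211, 2018.

E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40, 1934.

B. Schmitzer and B. Wirth. A framework for Wasserstein-1-type metrics. arXiv:1701.01945, 2017.

D. Terjék. Moreau–Yosida $f$-divergences. In *ICML*, 2021.

Z. Zhou, Y. Song, L. Yu, H. Wang, J. Liang, W. Zhang, Z. Zhang, and Y. Yu. Understanding the effectiveness of Lipschitz-continuity in generative adversarial nets. arXiv:1807.00751, 2018.

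Z. Zhou, J. Liang, Y. Song, L. Yu, H. Wang, W. Zhang, Y. Yu, and Z. Zhang. Lipschitz generative adversarial nets. In *ICML*, 2019.

Z. Zhou, J. Liang, Y. Yu, and Z. Zhang. Understanding the effectiveness of Lipschitz regularization in the discriminator of generative adversarial nets. Manuscript, n.d. Cited as ZLYZ.
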